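# Regret Bounds for Reinforcement Learning with Policy Advice in Terms of the Local Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RLPA algorithm of Azar, Lazaric and Brunskill competes with the best of $m$ input policies, and its regret bound involves the domain only through a bias span. That span can grow with the domain even when no single action matters much. We determine how far this dependence can be reduced when the policies have bounded *local span*, so that one step changes their expected total reward by at most a constant. The best regret bound that is free of the bias span is $\Theta(T^{(m+1)/(m+2)})$, with constants independent of $m$ and $T$. The optimal gap-dependent regret is logarithmic in $T$, but its coefficient is a product of inverse gaps. Both results require a known horizon. Without one, regret $O(T/\log T)$ is attainable and $O(T/\log^{1+\eta}T)$ is not, for any $\eta>0$. The lower bounds hold in grid worlds with known deterministic dynamics.

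## 1 Introduction

An agent is placed in an unknown Markov decision process (MDP) and is handed $m$ policies. Along one trajectory of length $T$, it should earn nearly as much as the best of them. Azar, Lazaric and Brunskill [2] gave an algorithm for this problem, RLPA. When it is tuned to the bias span $H^+$ of the best policy, its regret is $\widetilde O(H^+\sqrt{mT})$. It also has a logarithmic gap-dependent bound, and it can be run without knowing $T$.

The number of states does not appear in these bounds, but a footnote in [2] points out that the size of the domain may return through the span. The span compares the best state with the worst, however far apart they lie. In a navigation task it can be proportional to the width of the map, although one wrong move costs only a few extra steps. Imitation learning has long used the cost of one wrong move as its parameter [13]. We ask whether such a local quantity can replace the span in policy advice.

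Later bounds for selecting among policies or Markovian arms still involve a global span or mixing time [7, 11]. Closest to our question is the work of Ryabko and Hutter [14]. They show that almost sure convergence to the optimal average reward is possible when $k$ wrong actions cost $o(k)$, and can fail when they cost $O(k)$. A constant cost per action falls in the second case, for which we know of no regret rates.

We give upper and lower bounds for policies with constant local span.

- The minimax regret is $\Theta(T^{(m+1)/(m+2)})$. Each additional advisor worsens the exponent, and sublinear regret is possible exactly when $m=o(\log T)$.
- If the bias spans are also at most $H$ and $m$ is fixed, the minimax regret is $\sqrt T+\min\{H,T^{(m+1)/(m+2)}\}$ up to a logarithmic factor.
- With $m$ fixed and all gaps equal to $\Gamma$, the optimal asymptotic regret is of order $\Gamma^{-m}\log T$. We also treat unequal gaps.
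- Without the horizon, the best rate is $T/\log T$ up to a factor $(\log\log T)^2$. The lower bound needs only two fixed MDPs, on which a known horizon allows regret $O(\log T)$.

## 2 Preliminaries

We consider an MDP with countably many states and actions, rewards in $[0,1]$ and initial state $s_0$. At step $t\ge1$ the agent is in $s_{t-1}$, takes action $a_t$, receives $r_t$ and moves to $s_t$. It is given deterministic stationary policies $\Pi=\{\pi_1,\dots,\pi_m\}$, with $m\ge2$.

Let $V_n^\pi(s)$ be the expected total reward of $n$ steps of $\pi$ from $s$, and let $\mu^\pi=\lim_n V^\pi_n(s_0)/n$. Let $\pi^+$ maximize $\mu^\pi$ over $\Pi$, with value $\mu^+$. We study the expectation of the regret defined in [2],
$$\Delta(T)=T\mu^+-\mathbb E\sum_{t=1}^T r_t .$$
Our lower bounds apply to all algorithms, including those that randomize, use the states, or share samples between policies.

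A bias function of $\pi$ solves $\lambda^\pi(s)+\mu^\pi=\mathbb E[r+\lambda^\pi(s')\mid s,\pi(s)]$. Its span is $sp(\lambda^\pi)=\sup\lambda^\pi-\inf\lambda^\pi$. Iterating the equation gives
$$|V_n^\pi(s)-n\mu^\pi|\le sp(\lambda^\pi)\quad\text{for all } n,s. \tag{1}$$
We keep this property only at the initial state, and otherwise compare only neighbouring states. A *successor* of $s$ is a state that some action reaches from $s$ in one step with positive probability.

**Assumption 1 (Local span).** There is $h\ge1$ such that, for every $\pi\in\Pi$ and $n\ge0$:

- (a) $|V_n^\pi(s_0)-n\mu^\pi|\le h$;
- (b) $|V_n^\pi(s')-V_n^\pi(s'')|\le h$ whenever $s'$ and $s''$ are successors of the same state.

By (1), bias spans at most $H\ge 1$ imply the assumption with $h=2H$. Some condition like (a) is needed, since otherwise $\pi^+$ itself can have linear regret at a given horizon.

## 3 Algorithm

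Under Assumption 1, each past step can distort the future reward of a policy by $O(h)$. To evaluate a policy to accuracy $O(h/q)$, we therefore run it until the elapsed time has been multiplied by $q$.

> **Algorithm 1: Geometric Sweep**
>
> $\mathrm{Test}(\pi,q,\ell)$, for integers $q\ge2$ and $\ell\ge1$, called after $\sigma$ steps:
> 1. Follow $\pi$ through step $t=\max\{q(\sigma+1),\ \ell q^2\}$.
> 2. Return $\widehat\mu(\pi)=(r_1+\dots+r_t)/t$.
>
> $\mathrm{Sweep}(q)$:
> 1. Call $\mathrm{Test}(\pi_i,q,1)$ for $i=1,\dots,m$.
> 2. From then on, follow the policy with the largest estimate.

The estimate averages all rewards since step 1, including those earned by other policies. Since $q\ge2$, the end time of a test satisfies
$$t+2\le q\max\{\sigma+2,\ \ell q+1\}. \tag{2}$$

A sweep started at time 0 takes about $q^{m+1}$ steps, and its winner loses $O(h/q)$ per step. Balancing the two costs suggests $q\approx T^{1/(m+2)}$. We will show that this fixed schedule is optimal up to a constant factor.

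## 4 Regret Analysis

We begin with two lemmas for the upper bounds. We then introduce the hard instances, with four lemmas for the lower bounds.

The first lemma is a pathwise form of the performance difference identity [8]. It takes the place of Lemma 1 of [2].

**Lemma 1.** Let Assumption 1 hold. Fix $\pi\in\Pi$ and times $t_0<t$, and put $X_u=r_u+V^\pi_{t-u}(s_u)-V^\pi_{t-u+1}(s_{u-1})$. Then
$$\sum_{u=t_0+1}^t r_u=V^\pi_{t-t_0}(s_{t_0})+\sum_{u=t_0+1}^tX_u,\qquad |X_u|\le 2h.$$
Given the past and $a_u$, the variable $X_u$ has mean zero whenever $a_u=\pi(s_{u-1})$. In particular,
$$\Delta(T)\le h+2h\,\mathbb E\,\#\{u\le T: a_u\ne\pi^+(s_{u-1})\}. \tag{3}$$

*Proof.* The sum telescopes. The value $V^\pi_{t-u+1}(s_{u-1})$ is the mean of $r+V^\pi_{t-u}(s')$ under the action $\pi(s_{u-1})$, which gives the claim about the conditional mean. Both $s'$ and $s_u$ are successors of $s_{u-1}$, so $|X_u|\le1+h\le2h$. For (3), take $\pi=\pi^+$, $t_0=0$ and $t=T$, and use Assumption 1(a). ∎

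**Lemma 2.** Let Assumption 1 hold.

(i) Given the history before the call, $\mathrm{Test}(\pi,q,\ell)$ satisfies $|\widehat\mu(\pi)-\mu^\pi|\le 6h/q$ with probability at least $1-2e^{-2\ell}$.

(ii) Suppose $\mathrm{Sweep}(q)$ is called at a fixed time $\sigma$ and is not interrupted up to time $T$. Then, whatever the agent did earlier,
$$\Delta(T)\le 18hT/q+2hq^m(\sigma+q+1).$$

*Proof.* Apply Lemma 1 with $t_0=0$ to a test that ends at time $t$, and let $Z=\sum_{u=\sigma+1}^tX_u$. Then
$$|t\widehat\mu(\pi)-t\mu^\pi-Z|\le h+2h\sigma\le 2ht/q.$$
Given the history at time $\sigma$, the variable $Z$ is a sum of at most $t$ martingale differences bounded by $2h$. Azuma's inequality gives $\mathbb P(|Z|>4ht/q)\le2e^{-2t/q^2}\le 2e^{-2\ell}$, which proves (i). We also have $\mathbb E|Z|\le2h\sqrt t$.

For (ii), let $t_k$ be the end time of the $k$-th test. Then $t_k\ge q^{k+1}$, and (2) gives $t_m+2\le q^m(\sigma+q+1)$. The claim is trivial if $T<t_m$. Otherwise,
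$$\mathbb E\max_k|\widehat\mu(\pi_k)-\mu^{\pi_k}|\le \frac{2h}{q}+\sum_{k\ge1}2h\,q^{-(k+1)/2}\le\frac{9h}{q}.$$
Hence the winner $\widehat\pi$ satisfies $\mathbb E[\mu^+-\mu^{\widehat\pi}]\le18h/q$. Apply Lemma 1 to $\widehat\pi$ with $t_0=0$ and $t=T$, conditionally on the history at $t_m$. It shows that the expected total reward is at least $T\,\mathbb E\mu^{\widehat\pi}-h-2ht_m$. ∎

**The hard instances.** Fix $x\in[-\frac18,\frac18]^m$ and $1\le H\le L$, where $H$ and $L$ are integers or are both infinite. The MDP $M_x$ has integer states $N\in\{0,\dots,L\}^m$ and starts at the origin. Its actions are $1,\dots,m$, and $\pi_i$ always takes action $i$.

If $N_i<L$, action $i$ increases $N_i$ by one. If $N_i=L$, it decreases the first other positive coordinate by one, and leaves the state unchanged if there is none. So for $t\le L$, the state $N(t)$ after $t$ steps counts how often each action has been taken.

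Write $N_{-i}=\sum_{j\ne i}N_j$. A step that takes action $i$ from state $N$ is called

- *penalized* if $N_i<\min\{N_{-i},H\}$;
- *$(i,y)$-revealing*, for $0<y\le\frac18$, if $N_i\ge\min\{N_{-i}/y,\ H\}$.

No step is both. The reward is Bernoulli with mean
$$\begin{cases}1/4&\text{if the step is penalized,}\\ 1/2+x_i&\text{if } x_i\ne0\text{ and the step is }(i,|x_i|)\text{-revealing,}\\ 1/2&\text{otherwise.}\end{cases}$$
One can think of a user who adjusts to a policy only after it has outweighed all earlier exposure to the others.

**Lemma 3.** In $M_x$ we have $\mu^{\pi_i}=\frac12+x_i$, and Assumption 1 holds with $h=3$. If $L$ is finite, each $\pi_i$ is unichain and has bias span at most $H$.

*Proof.* Under $\pi_i$, the sum $N_{-i}$ stays constant while $N_i<H$, and afterwards the mean reward is $\frac12+x_i$. Let $C_n(\theta)$ be the number of integers $0\le k<n$ with $N_i+k<\min\{\theta,H\}$. Then
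$$V_n^{\pi_i}(N)=n(\tfrac12+x_i)-\tfrac14C_n(N_{-i})-x_i\,C_n(N_{-i}/|x_i|),$$
with the last term omitted if $x_i=0$. Both counts vanish at the origin.

A unit change in one coordinate of $N$ changes the first count by at most 1 and the second by at most $1/|x_i|+1$. So it changes $V_n^{\pi_i}$ by at most $11/8$, and two successors of a state differ in value by at most $11/4$.

For finite $L$, the policy $\pi_i$ leads from every state to the absorbing corner $Le_i$. Its bias is $\lim_n(V_n^{\pi_i}-n\mu^{\pi_i})$, which lies in $[-3H/8,H/8]$. ∎

The finite instances therefore satisfy Assumptions 1 and 2 of [2].

From now on we assume $T\le L$ and $\max_i x_i\ge0$, and we use the following notation.

- $\mathbb P_x$ is the law of the trajectory in $M_x$.
- $W_i(y,t)$ is the number of $(i,y)$-revealing steps among the first $t$.
- $J$ is the most frequent action up to time $T$, with ties broken by index, and $D=T-N_J(T)$.
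- The *loss* of a step is $\mu^+$ minus its mean reward, and $\widetilde\Delta$ is the total loss up to time $T$.

Losses are nonnegative, and $\Delta(T)=\mathbb E_x\widetilde\Delta$.

**Lemma 4.** Every trajectory satisfies the following.

(a) $\widetilde\Delta\ge\min\{D,H\}/4$.

(b) If $x_J<0$, then $\widetilde\Delta\ge\min\{|x_J|T/8,\ H/4\}$.

(c) If $x_i$ is the only positive coordinate of $x$, then $\widetilde\Delta\ge x_i\,(T-W_i(x_i,T))$.

*Proof.* (a) The quantity $D_t=t-\max_jN_j(t)$ rises from $0$ to $D$ in unit increments. It rises only when the chosen action $i$ is not a most frequent one. In that case $N_i<N_{-i}$ and $N_i\le D_t$ before the step. So the first $\min\{D,H\}$ increments occur at penalized steps, each of which loses at least $1/4$.

(b) By (a) we may assume $D<H$. Put $y=|x_J|$. A step with action $J$ that is not $(J,y)$-revealing has $N_J<D/y$. Hence at least $T-D-\lceil D/y\rceil\ge T-2D/y$ steps are revealing, and each loses at least $y$. Adding the penalized steps gives $\widetilde\Delta\ge D/4+(yT-2D)_+\ge yT/8$.

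(c) Every step that is not $(i,x_i)$-revealing has mean reward at most $1/2$. ∎

**Lemma 5.** Let $x$ and $x'$ differ only in coordinate $i$, with $x_i,x_i'\in\{-y,0,y\}$. Let $E$ be an event determined by the first $t$ steps, on which $W_i(y,t)\le w$ for an integer $w$. Then
$$\mathbb P_x(E)^2\le e^{18y^2w}\,\mathbb P_{x'}(E).$$

*Proof.* Draw the rewards of the successive $(i,y)$-revealing steps in advance, as an i.i.d. sequence. All other randomness can be given the same law in the two MDPs. The indicator of $E$ depends on the sequence only through its first $w$ entries. Let $\Lambda$ be the likelihood ratio of these entries. Their means lie in $[3/8,5/8]$, so
$$\mathbb E_{x'}\Lambda^2\le\Big(1+\frac{4y^2}{15/64}\Big)^w\le e^{18y^2w}.$$
Apply the Cauchy–Schwarz inequality to $\mathbb P_x(E)=\mathbb E_{x'}[\Lambda 1_E]$. ∎

The last lemma shows that evaluation times multiply, however the agent interleaves the policies.

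**Lemma 6.** Let $I$ be a nonempty set of actions. Suppose that $W_i(y_i,T)>w_i$ for each $i\in I$, where the $w_i$ are positive integers. Let $n_i$ be the value of $N_i$ just before the $(w_i+1)$-th $(i,y_i)$-revealing step. If all $n_i<H$, then
$$\max_{i\in I}n_i\ \ge\ \min_{i\in I}(w_iy_i)\,\prod_{i\in I}\frac1{y_i}.$$

*Proof.* Order $I$ by the times of these steps. The first action $i$ has $n_i\ge w_i=(w_iy_i)/y_i$. Suppose $j$ comes directly after $k$ in the order. At the step that defines $n_j$ we have $N_{-j}\ge n_k$. That step is revealing and $n_j<H$, so $n_j\ge n_k/y_j$. Multiply these inequalities. ∎

### 4.1 Gap-Independent Bound

**Theorem 1.** Let $m\ge2$ and $T\ge2$.

(i) Under Assumption 1, an algorithm that knows $T$ but not $h$ achieves
$$\Delta(T)\le30\,h\,T^{(m+1)/(m+2)}.$$

(ii) Suppose that, in addition, all bias spans are at most $H\ge1$. Then an algorithm that knows $T$, $h$ and $H$ achieves
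$$\Delta(T)=O\big(h\sqrt{mT\ln T}+mH\ln T\big).$$

(iii) There is a universal constant $c>0$ with the following property. For every integer $H\ge1$ and every algorithm, some $M_x$ with $L=\max\{H,T\}$ has
$$\Delta(T)\ge c\,\min\big\{T^{(m+1)/(m+2)},\ \sqrt T+H/m^2\big\}.$$

*Proof of (i).* Let $q=\lfloor T^{1/(m+2)}\rfloor$. If $q<2$, the bound exceeds $T$. Otherwise call $\mathrm{Sweep}(q)$ at time 0. Apply Lemma 2(ii), using $q\ge\frac23T^{1/(m+2)}$ and $q+1\le\frac32q$.

*Proof of (ii).* We use successive elimination [4]. In phase $k=0,1,\dots$, run each remaining policy for $2^k$ steps. Then drop every policy whose average over its run is more than $2c_k$ below the largest such average, where
$$c_k=H2^{-k}+4h\sqrt{2^{-k}\ln T}.$$
By Lemma 1, (1) and Azuma's inequality, each average is within $c_k$ of $\mu^\pi$ except with probability $2T^{-2}$. There are at most $T$ runs, so all averages are this accurate except with probability $2/T$. In that case $\pi^+$ is never dropped, and a policy run in phase $k\ge1$ has gap $\mu^+-\mu^\pi\le4c_{k-1}$.

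By (1), $\Delta(T)$ is at most the expected sum over runs of $n(\mu^+-\mu^\pi)+H$, where $n$ is the length of the run. When the averages are accurate, each term is at most $9H+23h\sqrt{n\ln T}$. The remaining event adds at most 2 to the expected sum of the terms $n(\mu^+-\mu^\pi)$. Each policy has at most $1+\log_2T$ runs, whose lengths double except possibly for the last. Summing over runs, and applying Cauchy–Schwarz over policies, gives (ii).

*Proof of (iii).* Call $y$ *dyadic* if $y=2^{-k}$ for an integer $k\ge3$. Let $R$ be the supremum of the regret over $x=0$ and $x=\pm ye_i$ with $y$ dyadic. It suffices to bound $R$ from below.

*Step 0: a first bound.* Choose a dyadic $y$ between $1/(16\sqrt T)$ and $1/(8\sqrt T)$. For one of $i=1,2$, the event $N_i(T)\le T/2$ has $\mathbb P_0$-probability at least $1/2$. By Lemma 5, its $\mathbb P_{ye_i}$-probability is at least $\frac14e^{-9/64}\ge\frac15$. Lemma 4(c) then gives $R\ge yT/10\ge\sqrt T/160$.

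Put $\rho=320R/T$ and $B=128e^{18}m^2$. Then $\rho\ge2/\sqrt T$, and the regret is at most $\rho T$ on all the instances above. We may assume
$$\rho\le1/8\qquad\text{and}\qquad 2B\rho T<H, \tag{4}$$
since otherwise $R=\Omega(T)$ or $R=\Omega(\sqrt T+H/m^2)$. We will show that $\rho=\Omega(T^{-1/(m+2)})$.

Say that $i$ is *$y$-tested by time $t$* if $W_i(y,t)>y^{-2}$.

*Step 1: the policies must be tested accurately.* Let $y\ge\rho$ be dyadic, so that $y^{-2}\le T/4$. In $M_{ye_i}$, if $i$ is not $y$-tested by time $T$, then $\widetilde\Delta\ge yT/2$ by Lemma 4(c). This event therefore has probability at most $2\rho/y$ in $M_{ye_i}$. By Lemma 5, it has probability at most $e^9\sqrt{2\rho/y}$ in $M_0$.

Let $u_i$ be the smallest dyadic $y\ge\rho$ for which $i$ is $y$-tested by time $T$, and let $u_i=1$ if there is none. If $z\ge2$ and $z\rho<1$, there is a dyadic $y\ge\rho$ in $[z\rho/8,z\rho]$. It follows that
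$$\mathbb P_0(u_i>z\rho)\le4e^9/\sqrt z,$$
and this bound is trivial for all other $z\ge1$. Hence
$$\mathbb E_0\ln(u_i/\rho)\le\int_0^\infty\min\{1,4e^{9-v/2}\}\,dv\le23.$$
These logarithms are nonnegative. By Markov's inequality, with $\mathbb P_0$-probability at least $3/4$,
$$\prod_{i=1}^m(u_i/\rho)\le e^{92m}. \tag{5}$$

*Step 2: one policy takes almost all the steps.* Lemma 4(a) gives $\mathbb E_0\min\{D,H\}\le4\rho T$, and (4) gives $16\rho T<H$. So with $\mathbb P_0$-probability at least $3/4$,
$$D\le16\rho T. \tag{6}$$

*Step 3: that policy must be tested early.* This step applies only if $B\rho\le1/16$. Choose a dyadic $y_*\in[B\rho,2B\rho]$ and let $\tau=\lceil B\rho T\rceil$. Then $\tau\le2B\rho T<\min\{H,T\}$. Define
$$E_j=\{N_j(\tau)\ge\tau/2,\text{ and } j\text{ is not }y_*\text{-tested by time }\tau\}.$$

Suppose that $E_j$ occurs in $M_{-y_*e_j}$. If $J=j$, Lemma 4(b) and (4) give $\widetilde\Delta\ge B\rho T/8$. If $J\ne j$, then $D\ge\tau/2$, and Lemma 4(a) gives the same bound. Thus $E_j$ has probability at most $8/B$ in this MDP. By Lemma 5,
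$$\mathbb P_0(E_j)\le e^9\sqrt{8/B}=1/(4m).$$
So with $\mathbb P_0$-probability at least $3/4$, no $E_j$ occurs. If (6) also holds, then $N_J(\tau)\ge\tau-D\ge\tau/2$, and therefore $J$ is $y_*$-tested by time $\tau$.

*Step 4: there is not enough time.* Fix a trajectory on which the conclusions of Steps 1 and 2 hold, as well as that of Step 3 if it applies. Such trajectories have $\mathbb P_0$-probability at least $1/4$.

Put $y_i=u_i$ for $i\ne J$. Put $y_J=y_*$ if Step 3 applies, and $y_J=1$ otherwise. In both cases $\rho\le y_J\le16B\rho$. By (5),
$$Q:=\prod_{i=1}^m(y_i/\rho)\le16Be^{92m}.$$
Every factor is at least 1, so $y_i\le Q\rho$ for all $i$.

Let $I=\{i:y_i<1\}$. If $I$ is empty, then $Q=\rho^{-m}$, and so $T\rho^{m+2}\ge\rho^{2m}=Q^{-2}$.

Otherwise apply Lemma 6 with $w_i=y_i^{-2}$. We have $n_i\le D$ for $i\ne J$, and $n_J\le\tau$ if $J\in I$. So every $n_i$ is at most $2B\rho T<H$, and the lemma gives
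$$2B\rho T\ \ge\ \min_{i\in I}\frac1{y_i}\ \prod_{i\in I}\frac1{y_i}\ \ge\ Q^{-2}\rho^{-(m+1)}.$$

In both cases $T\rho^{m+2}\ge(512B^3e^{184m})^{-1}$. Since $B=O(m^2)$, the $(m+2)$-th root of the right side is at least a positive universal constant. ∎

Taking $H=m^2T$ in (iii) shows that (i) is optimal, for any fixed $h\ge3$, up to a factor independent of $m$ and $T$. In particular, the local span cannot replace $H^+$ in Theorem 1 of [2], for RLPA or for any other algorithm. With two policies the regret is already of order $T^{3/4}$. With $\log T$ policies it is linear.

For fixed $m$ and $h\ge3$, the theorem also gives the whole dependence on the bias span. Up to a factor $\ln T$, the minimax regret is
$$\sqrt T+\min\{H,\ T^{(m+1)/(m+2)}\}.$$
Thus a bounded local span turns the product $H\sqrt T$ into a sum, and the additive $H$ is unavoidable until it reaches $T^{(m+1)/(m+2)}$.

RLPA needs a span bound only for the best policy. This property does not extend to the local span.

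**Proposition 1.** Let $m=2$ and let $T$ be even. Suppose Assumption 1 is required only of $\pi^+$, with $h=1$. Then every algorithm has $\Delta(T)\ge T/8$ on one of two finite deterministic MDPs.

*Proof.* Use the grid dynamics with $L=T$. In MDP $j\in\{1,2\}$, the reward is $1/2$ if $N_1+N_2<T/2$, or if the action is $j$ and $N_j\ge T/2$. Otherwise it is 0. The best policy is $\pi_j$, and
$$V_n^{\pi_j}(N)=\tfrac n2-\tfrac12\#\{0\le k<n:\ T/2-N_{-j}\le N_j+k<T/2\}.$$
This equals $n/2$ at the origin and changes by at most $1/2$ when one coordinate changes by one. So $\pi_j$ satisfies Assumption 1 with $h=1$.

The two MDPs agree during the first $T/2$ steps. Hence $\mathbb E N_{-j}(T/2)\ge T/4$ for some $j$. In MDP $j$, at least $N_{-j}(T/2)$ of the remaining steps earn nothing, and each of them loses $1/2$. ∎

### 4.2 Gap-Dependent Bound

Suppose the best policy is unique, and let $\Gamma_i=\mu^+-\mu^{\pi_i}$. Define
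$$\Psi=\max_{I}\ \frac1{\max_{i\in I}\Gamma_i}\ \prod_{i\in I}\frac1{\Gamma_i},$$
where $I$ ranges over the nonempty sets of suboptimal policies. If all gaps equal $\Gamma$, then $\Psi=\Gamma^{-m}$. The $o(1)$ terms below depend only on $T$, $m$, $h$ and the gaps.

**Theorem 2.**

(i) Under Assumption 1, an algorithm that knows $T$ and $h$, but not the gaps, achieves
$$\Delta(T)\le(2+o(1))\,h\,(27h)^m\,\Psi\ln T.$$

(ii) Let $\Gamma_2,\dots,\Gamma_m\in(0,\frac18]$ and $x=(0,-\Gamma_2,\dots,-\Gamma_m)$. Let $x^{(i)}$ be $x$ with the sign of coordinate $i$ reversed. Take $H=L=T$ or $H=L=\infty$. Suppose an algorithm, which may know $T$, has regret at most $\sqrt T$ on $M_{x^{(i)}}$ for each $i\ge2$ and all large $T$. Then on $M_x$,
$$\Delta(T)\ge(1-o(1))\,\frac{\Psi\ln T}{288}.$$

*Proof of (i).* Let $\ell=\lceil\ln T\rceil$ and $p=\lceil\ln\ell\rceil+2$. The algorithm works in rounds.

- Round 0 calls $\mathrm{Test}(\pi,p,p)$ for each $\pi$. This gives a leader $\widehat\pi$ and estimated gaps $\widehat\Gamma_i$. Put $q_i=\min\{p,\lceil25h/\widehat\Gamma_i\rceil\}$, with $1/0=\infty$.
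- Round 1 calls $\mathrm{Test}(\pi_i,q_i,\ell)$ for each $\pi_i\ne\widehat\pi$, in nondecreasing order of $q_i$. It then calls $\mathrm{Test}(\widehat\pi,p,\ell)$.
- Round $k\ge2$ calls $\mathrm{Test}(\pi,2^k,\ell)$ for each $\pi$.

A test with parameter $q$ yields the interval $\widehat\mu(\pi)\pm6h/q$. If, in a round $k\ge1$, one policy's interval lies strictly above all the others, the agent follows that policy until time $T$.

Call a test accurate if its interval contains $\mu^\pi$. By (3), it suffices to bound the expected number of steps not spent on $\pi^+$. We distinguish three cases.

*Some test after round 0 is inaccurate.* By Lemma 2(i), this has probability at most $2Te^{-2\ell}\le2/T$. It contributes at most 2.

*Only round 0 contains an inaccurate test.* This has probability at most $2me^{-2p}$. The agent then commits to $\pi^+$, at the latest after the first round $k\ge2$ in which $24h2^{-k}$ is below the smallest gap. By (2), this takes $O(p^{m+1}\ell)$ steps. The contribution is $o(\ell)$.

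*All tests are accurate.* For large $T$ we then have $\widehat\pi=\pi^+$ and
$$24.5\,h/\Gamma_i\le q_i\le27h/\Gamma_i.$$
Consequently $\Gamma_i>12h/q_i+12h/p$ for large $T$, and the agent commits to $\pi^+$ after round 1.

Round 0 lasts $O(p^{m+2})=o(\ell)$ steps. By iterating (2), the last test of a suboptimal policy ends by time
$$(1+o(1))\,\ell\,\max_I\ \Big(\min_{i\in I}q_i\Big)\prod_{i\in I}q_i\ \le\ (1+o(1))\,(27h)^m\,\Psi\,\ell.$$
Here $I$ ranges over the final segments of the order in which the suboptimal policies are tested. This proves (i).

*Proof of (ii).* For $i\ge2$, let $w_i=\lfloor\ln T/(72\Gamma_i^2)\rfloor$ and $E_i=\{W_i(\Gamma_i,T)\le w_i\}$. For large $T$, Lemma 4(c) gives $\mathbb P_{x^{(i)}}(E_i)\le2/(\Gamma_i\sqrt T)$. By Lemma 5,
$$\mathbb P_x(E_i)^2\le 2T^{-1/4}/\Gamma_i\to0.$$
So with probability $1-o(1)$, no $E_i$ occurs in $M_x$. On that event, apply Lemma 6 to the set $I$ that attains $\Psi$. It shows that some $i\ge2$ has $N_i(T)\ge X$, where $X=(1-o(1))\Psi\ln T/72$.

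If $J=1$, then $D\ge X$, and Lemma 4(a) gives $\widetilde\Delta\ge X/4$. If $J\ne1$, Lemma 4(b) gives $\widetilde\Delta\ge\Gamma_JT/8$, which exceeds $X/4$ for large $T$. ∎

For fixed $m$ and $h$, the two bounds agree up to a constant factor for all gaps in $(0,\frac18]$. Theorem 2 of [2] is linear in $m$ and in the inverse of the smallest gap. A bound that is free of the bias span must instead be exponential in $m$.

### 4.3 Anytime Bound

The algorithms above use the horizon. Restarting them on doubling intervals does not remove this need, because a restart does not return the agent to $s_0$. In fact no method removes it.

**Theorem 3.**

(i) There is a randomized algorithm that knows neither $T$ nor $h$ and satisfies
$$\Delta(T)\le(24h+4m+o(1))\,\frac{T}{\ln T}$$
as $T\to\infty$, uniformly over MDPs that satisfy Assumption 1.

(ii) Let $g$ be positive and nondecreasing, with $\sum_Tg(T)/T^2<\infty$. Let $x=(0,-\frac18,\dots,-\frac18)$, and let $x'$ be $x$ with the sign of coordinate 2 reversed. Let $H=L$ be infinite, or finite and large enough in terms of $g$. Then no algorithm satisfies $\Delta(T)\le g(T)$ simultaneously for all $T\le L$ on both $M_x$ and $M_{x'}$.

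*Proof of (i).* Draw $U$ uniformly from $[0,1)$. For $j\ge0$ put $k_j=\exp(2^{j+U})$, so that $k_{j+1}=k_j^2$. At time $\sigma_j=\lfloor e^{k_j}\rfloor$, abandon the current sweep and call $\mathrm{Sweep}(q_j)$ with $q_j=\lceil k_j^2\rceil$. Before time $\sigma_0$, act arbitrarily.

Let $T$ be large, put $\ell=\ln T$, and let $j$ satisfy $k_j\le\ell<k_{j+1}$. Then $\sigma_j\le T\le\sigma_{j+1}$ and $\ell<q_j\le2\ell^2$. Moreover $\sigma_j+q_j+1\le3e^{k_j}$. By Lemma 2(ii), the regret given $U$ is at most
$$18hT/\ell+6h(2\ell^2)^me^{k_j}.$$
Put $v=\ln\ell+m\ln(2\ell^2)$. If $k_j\le\ell-v$, this is at most $24hT/\ell$.

Otherwise $j+U$ lies in $(\log_2\ln(\ell-v),\ \log_2\ln\ell\,]$. The probability of this is at most the length of the interval, which is
$$(1+o(1))\frac{v}{\ell\ln\ell\,\ln2}=(1+o(1))\frac{2m+1}{\ell\ln2}.$$
In that case we bound the regret by $T$. Since $(2m+1)/\ln2\le4m$, part (i) follows.

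*Proof of (ii).* Suppose such an algorithm exists. The assumptions on $g$ imply $\sum_kg(2^k)/2^k<\infty$.

Let $T=2^k\le L$, and suppose that some step $t\in(T/2,T]$ in $M_x$ is $(2,\frac18)$-revealing. Then $N_2(T)\ge8t/9\ge4T/9$. If $J=1$, Lemma 4(a) gives $\widetilde\Delta\ge T/9$. Otherwise Lemma 4(b) gives $\widetilde\Delta\ge T/64$. So such a step occurs with probability at most $64g(2^k)/2^k$.

Choose $k_0$, depending only on $g$, such that these bounds sum to at most $1/2$ over $k>k_0$. Put $w=2^{k_0}$. Then for every $T=2^k\le L$,
$$\mathbb P_x\big(W_2(\tfrac18,T)\le w\big)\ge\tfrac12.$$
By Lemma 5, the same event has probability at least $e^{-w}/4$ in $M_{x'}$. Lemma 4(c) now gives
$$g(T)\ge e^{-w}(T-w)/32.$$
This fails for large $k$, because $g(2^k)/2^k\to0$. ∎

Part (ii) applies to every multiple of $T/(\ln T\,(\ln\ln T)^2)$, suitably defined for small $T$. With $L=\infty$, it concerns two fixed MDPs whose gaps are at least $1/8$. By Theorem 2, an agent that is told the horizon has regret $O(\ln T)$ on both. An agent that is not told the horizon has regret above $T/(\ln T\,(\ln\ln T)^2)$ on one of them, for infinitely many $T$.

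## 5 Computational Complexity

A sweep stores the time, the running sum of rewards, the current test and the best estimate so far. It does $O(1)$ work per step, apart from evaluating the current policy, and it changes policy at most $m$ times. By Theorem 1, more computation or a model of the dynamics can improve its worst-case regret by at most a constant factor when $h\ge3$ is fixed.

## 6 Related Work

Selecting among policies on one trajectory was studied by de Farias and Megiddo [3] and by Talvitie and Singh [15]. The regret formulation used here is that of [2]. Mazumdar et al. [11] give bounds in terms of the mixing rates of the experts. For Markovian bandits with hidden states, Hira et al. [7] obtain regret $O(\log T)$ and $O(\sqrt{T\log T})$ from a known bound on the bias spans. In tabular MDPs, Zamir et al. [16] give variance-dependent bounds with the span in a lower-order term. Theorem 1(ii) is in that spirit and uses standard tools. Our main contributions are the span-free rates and the lower bounds.

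Assumption 1(b) is a two-sided, pathwise version of the condition of Ross et al. [13], which is called recoverability in [12]. Zanette and Brunskill [17] use the range of the optimal value over successor states for a related purpose. These works are episodic, so the effects of past deviations are erased at each reset.

Ryabko and Hutter [14] treat a single trajectory. Their counterexample for linear recovery costs rewards an action only once it has been repeated for longer than the alternative has been used. Our revealing steps build on that idea. Their result concerns almost sure convergence and gives no rates. Theorem 3 shows that expected regret can still be sublinear in our setting, and determines its rate up to doubly logarithmic factors. The change of measure in Theorem 2 follows Lai and Robbins [9].

Arora et al. [1] show that policy regret is linear against adversaries with unrestricted memory and sublinear against those with bounded memory. Tallying bandits [10] are a structured case of bounded memory. In our setting the memory is unbounded, but each past action has bounded total influence. Faw et al. [5] study bandits whose feedback is biased according to each arm's share of past pulls. Feige et al. [6] obtain a rate of the form $T/\mathrm{polylog}\,T$ for stateful policies with adversarial rewards. Their lower bound holds with a known horizon, whereas ours arises only when the horizon is withheld.

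## 7 Future Work and Conclusion

Some gaps remain. Our lower bounds fix $h=3$, so the optimal dependence on a large local span is open, and we have not optimized the constant $c$. The two sides of Theorem 2 differ by a factor exponential in $m$. Parts (ii) and (iii) of Theorem 1 differ by a logarithm and a polynomial in $m$. It would also be interesting to find the exponent when $k$ deviations cost $k^\alpha$ for some $\alpha<1$.

We have shown that the bias span in the guarantees of RLPA cannot be replaced by the cost of a single mistake. If only that cost is bounded, the minimax regret is $\Theta(T^{(m+1)/(m+2)})$, the inverse gaps multiply, and an unknown horizon makes the regret nearly linear.

## References

1. R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
2. M. G. Azar, A. Lazaric, E. Brunskill. Regret bounds for reinforcement learning with policy advice. ECML PKDD, 2013. arXiv:1305.1027.
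3. D. P. de Farias, N. Megiddo. Exploration-exploitation tradeoffs for experts algorithms in reactive environments. NIPS, 2004.
4. E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR 7, 2006.
5. M. Faw, C. Caramanis, J. Hoffmann. On mitigating affinity bias through bandits with evolving biased feedback. ICML, 2025.
6. U. Feige, T. Koren, M. Tennenholtz. Chasing ghosts: competing with stateful policies. FOCS, 2014.
7. T. Hira, V. Boone, U. Ayesta, I. M. Verloop. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448, 2026.
8. S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
9. T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics 6, 1985.
10. D. Malik, Y. Li, A. Singh. Complete policy regret bounds for tallying bandits. COLT, 2022.
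11. E. Mazumdar, R. Dong, V. Rúbies Royo, C. Tomlin, S. S. Sastry. A multi-armed bandit approach for online expert selection in Markov decision processes. arXiv:1707.05714, 2017.
12. N. Rajaraman, Y. Han, L. Yang, J. Liu, J. Jiao, K. Ramchandran. On the value of interaction and function approximation in imitation learning. NeurIPS, 2021.
13. S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
14. D. Ryabko, M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. Theoretical Computer Science 405, 2008. arXiv:0810.5636.
15. E. Talvitie, S. Singh. An experts algorithm for transfer learning. IJCAI, 2007.
16. G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
17. A. Zanette, E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. ICML, 2019.
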